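# Muon beyond the Single Module: The Local Hilbert Geometry of Nondegenerate ReLU Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon, RowNorm and Compositional Muon are each derived by limiting how far an update moves the output of one module. We determine the geometry induced by the worst-case Hilbert distance on a model's next-token distribution when all of its weights move at once. Our setting is a sufficiently wide pre-normalized ReLU Transformer with a fixed number of layers and heads. Its inputs are token embeddings plus arbitrary vectors from a ball of sufficiently large constant radius. Its hidden weights are bounded and satisfy a nondegeneracy condition that holds with high probability after a small Gaussian perturbation.

For all updates up to a width-independent size, we prove that this Hilbert distance is equivalent to a modular distance. Modulo neuron rescaling, that distance uses the row diameter on the LM head, the spectral norm on the MLP matrices and on the QK and OV products, and the largest row norm on the embeddings. The constants are not explicit, but they do not depend on width, vocabulary size or context length. Consequently, for small Hilbert budgets, the three optimizers together attain a constant fraction of the largest loss decrease available to any nearby model. The final normalization is essential: without it, the equivalence fails by a factor of order $\sqrt{d/\log V}$ at width $d$ and vocabulary size $V$.

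## 1 Introduction

An optimizer needs a way to decide whether an update is small. Muon answers this for a linear layer by looking at the worst-case movement of the layer's output, which gives the spectral norm (Jordan et al., 2024; Bernstein & Newhouse, 2024). The modular norm assembles such layerwise answers into an upper bound for a whole network (Large et al., 2024).

Somasundaram et al. (2026) point out that the answer can change when the linear map is composed with what follows it. They measure a softmax output by Hilbert distance. This yields a row diameter constraint for the LM head, which RowNorm solves approximately. For attention, it yields the spectral constraint on the QK product that underlies Compositional Muon. Their analysis treats one module at a time with its input held fixed, and it closes by asking about other compositions.

The same objection applies to every intermediate output. Attention probabilities and MLP activations matter only through the distribution that the model finally predicts. Later layers may ignore a change, and simultaneous changes in different layers may cancel. If either effect grew with width, modular optimizers would forbid large updates that are harmless.

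We therefore place a single Hilbert constraint on the final distribution and derive the geometry of all parameters from it. Independence of width is the central issue. An estimate that loses a factor $\sqrt d$ cannot distinguish the spectral norm from the Frobenius norm, and so cannot distinguish Muon from gradient descent.

We work with ReLU Transformers of fixed depth and head count, with bounded nondegenerate weights, and with continuous inputs from a sufficiently large ball. We make three contributions.

- We prove that end-to-end Hilbert distance is locally equivalent to a modular distance, uniformly in width, vocabulary size and context length (Theorem 2). The upper bound is a routine modular calculation. The lower bound is new, and it covers finite updates of all parameter groups at once.
- We deduce that RowNorm, Muon and Compositional Muon together solve the local end-to-end steepest descent problem within a constant factor, for every differentiable loss and all sufficiently small budgets (Theorem 8).
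- We show why the softmax geometry does not spread into the hidden layers. The final normalization exposes every direction of the residual stream, and the equivalence is false without it (Proposition 1).

Section 2 sets up the problem and Section 3 states the equivalence. Section 4 reduces it to separate estimates for the modules, and Section 5 derives the optimizer. The remaining proofs are in Appendix A.

## 2 Preliminaries on end-to-end steepest descent

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_*$ for the nuclear norm.

**The model.** The Transformer has width $d$, vocabulary size $V\ge2$, context length $T\ge2$, and $L$ layers. Each layer has $H$ heads and $m$ MLP neurons. An input $X$ consists of $n\le T$ tokens $t_i$ and vectors $x_i\in\mathbb R^d$, which can be viewed as soft prompts or additive position vectors. The residual stream starts at $h_i=e_{t_i}+x_i$, where the $e_t$ are the rows of the embedding table $E$.

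Let $\nu(h)=h/\sqrt{|h|^2+\delta}$ with $0<\delta\le1$. This is RMSNorm with its scale absorbed into the weights. Each layer applies an attention block and then an MLP block:

$$
h_i\leftarrow h_i+\sum_{j}N_j\sum_{i'\le i}\operatorname{softmax}_{i'}\!\big(y_i^\top M_jy_{i'}\big)\,y_{i'},
\qquad
h_i\leftarrow h_i+B_\ell\,\sigma(A_\ell y_i).
$$

Here $y_i=\nu(h_i)$ is recomputed before each block, $\sigma$ is ReLU, and $j$ ranges over the heads of layer $\ell$. The products $M_j=W_QW_K^\top$ and $N_j=W_OW_V^\top$ have factors of size $d\times d_h$. The prediction is

$$
p_\theta(X)=\operatorname{softmax}\big(U\nu(h_n)\big).
$$

We number heads and neurons across all layers. Neuron $k$ has input row $a_k$ and output column $b_k$. A *rescaling* replaces each pair $(a_k,b_k)$ by $(\lambda_ka_k,b_k/\lambda_k)$ with $\lambda_k>0$. It leaves $p_\theta$ unchanged.

**The end-to-end distance.** For distributions with logits $z$ and $z+\Delta z$, Hilbert distance is $\mathcal H=\max_t\Delta z_t-\min_t\Delta z_t$. For $0<R\le\infty$, define

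$$
\mathcal H_R(\theta,\theta')=\sup_{X:\ \max_i|x_i|\le R}\mathcal H\big(p_\theta(X),p_{\theta'}(X)\big).
$$

End-to-end steepest descent asks for the largest loss decrease subject to $\mathcal H_R(\theta,\theta')\le\varepsilon$.

**The modular distance.** Write $\Delta$ for the difference between a primed and an unprimed quantity. In particular, $\Delta M_j$ is the exact change in the product, including its quadratic term. Let $D(U)=\max_{t,t'}|U_t-U_{t'}|$ be the row diameter, and assume $D(U)>0$. Set

$$
\beta(\Delta\theta)=\max_{t,j,\ell}\big\{|\Delta e_t|,\ \|\Delta M_j\|,\ \|\Delta N_j\|,\ \|\Delta A_\ell\|,\ \|\Delta B_\ell\|\big\},
$$

and let $\beta(\theta)$ be the same expression evaluated on the weights themselves. The modular distance is

$$
\mathcal D(\theta,\theta')=\inf_{\text{rescalings of }\theta'}\max\big\{D(\Delta U),\ D(U)\,\beta(\Delta\theta)\big\}.\tag{1}
$$

### 2.1 A possible mismatch between modules and the model

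There is a concrete reason to doubt that these distances agree. The head reads the residual stream through only $V$ directions. When $\log V\ll d$, most directions are nearly invisible to all of them.

**Proposition 1.** *Remove the final normalization, so that the logits are $Uh_n$. Suppose $K\ge1$, $\beta(\theta)\le K$ and $|a_k|\ge1/K$ for all $k$. Then there are arbitrarily small updates with $\mathcal D(\theta,\theta')>0$ and*

$$
\mathcal H_\infty(\theta,\theta')\le16K^3\sqrt{\frac{\log V}{d}}\;\mathcal D(\theta,\theta').
$$

These updates change only the last MLP (Appendix A.1). For that architecture, the spectral constraint is too strict by a factor that grows with width. This leads to our main question.

> *In the normalized model, can an update be large in the modular distance and still leave every prediction almost unchanged?*

## 3 Hilbert geometry of the Transformer

Some nondegeneracy is needed, since opposite updates to two identical neurons or heads can cancel. For $K\ge1$, call $\theta$ **$K$-regular** if the following hold.

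- **(R1)** $\beta(\theta)\le K$ and $m\le Kd$.
- **(R2)** The norms $\|M_j\|$, $\|N_j\|$ and $\|M_j\pm M_{j'}\|$ for $j\ne j'$ are all at least $1/K$.
- **(R3)** There are tokens $t_+,t_-$ with $|U_{t_+}-U_{t_-}|\ge D(U)/K$ that satisfy the following. Let $u$ be the unit vector along this difference. Every subfamily $(v_i)$ of $\{u,a_k,b_k:k\le Lm\}$ with at most $d/K$ members obeys $|\sum_i\lambda_iv_i|\ge|\lambda|/K$ for all $\lambda$.

**Hilbert distance is locally the modular distance.**

**Theorem 2.** *There are positive constants $c_0,C_0,R_0,d_0$, depending only on $K,L,H,\delta$, with the following property. Let $d\ge d_0$, let $\theta$ be $K$-regular, and let $R_0\le R\le\infty$. Every $\theta'$ with $\mathcal D(\theta,\theta')\le c_0D(U)$ satisfies*

$$
c_0\,\mathcal D(\theta,\theta')\ \le\ \mathcal H_R(\theta,\theta')\ \le\ C_0\,\mathcal D(\theta,\theta').
$$

Only $C_0$ depends on $\delta$. The lower bound uses inputs of length one and two. Some locality is necessary, because permuting neurons preserves every prediction.

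**Regularity is typical.**

**Proposition 3.** *Fix $K_1\ge1$ and $0<\kappa\le1$. Suppose $m\le K_1d$ and $d/K_1\le d_h\le d$. Take any head with $D(U)>0$, any embeddings of norm at most $K_1$, and any matrices $A_\ell,B_\ell,W_Q,W_K,W_O,W_V$ of spectral norm at most $K_1$. Add independent $N(0,\kappa^2/d)$ noise to the entries of these matrices. With probability at least $1-Ce^{-cd}$, the result is $K$-regular. The constants $K,C,c>0$ depend only on $K_1,\kappa,L,H$.*

The proof is in Appendix A.7. Taking zero means gives Gaussian initialization. Regularity is also stable: by the triangle inequality, all weights with $\beta(\Delta\theta)\le c$ and $D(\Delta U)\le cD(U)$ are $2K$-regular, for some $c=c(K,L)>0$.

**The final normalization exposes every direction.** At a unit vector $x$, the gradient of $h\mapsto u\cdot h/|h|$ is the value of the quadratic map

$$
w(x)=|x|^2u-(u\cdot x)\,x .
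$$

A single logit difference therefore reads the stream in a direction that varies with the input. Let $Z$ be a subspace and let $u_Z$ be the projection of $u$ onto it. For every $y\in Z$ orthogonal to $u$, direct expansion gives

$$
w\Big(\frac{u_Z-y}2\Big)-w\Big(\frac{u_Z+y}2\Big)=\frac{|u_Z|^2}{2}\,y,
\qquad w(y)=|y|^2u.\tag{2}
$$

Taking $Z=\mathbb R^d$ shows that every matrix $Q$ with $d$ rows satisfies

$$
\|Q\|\le5\sup_{|x|\le1}|Q^\top w(x)|.\tag{3}
$$

This removes the obstruction in Proposition 1. Two difficulties remain: the same input determines both the reading direction and the activations, and the contributions of different modules may cancel.

## 4 Separating the modules

Throughout the proof of the lower bound, $C$ and $O(\cdot)$ hide constants depending only on $K,L,H$. The width is at least such a constant, and $\alpha=1/R_0$ is a sufficiently small one.

**Normalizations.** Both distances are homogeneous in $(U,U')$. We may thus assume $U_{t_+}-U_{t_-}=u$, so that $1\le D(U)\le K$. Put $\Delta u=\Delta U_{t_+}-\Delta U_{t_-}$.

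Some rescaling of $\theta'$ has $\beta(\Delta\theta)\le2c_0$. Since $|a_k|\ge1/K$, a further rescaling by $|a_k|^2/(a_k'\cdot a_k)=1+O(c_0)$ gives

$$
\Delta a_k\cdot a_k=0\quad\text{for all }k,\tag{4}
$$

while keeping $\beta:=\beta(\Delta\theta)\le Cc_0$. Define

$$
\eta=\beta+\frac{D(\Delta U)}\alpha,\qquad F=\frac{\mathcal H_{R_0}(\theta,\theta')}\alpha,\qquad \mathcal E=F+\alpha^{1/4}\eta .
$$

We choose $c_0\le\alpha^2/C$, so that $\eta\le\alpha$. We may assume $\eta>0$. Our aim is to bound $\eta$ by a constant multiple of $F$.

**An expansion of one logit difference.** Stack all neurons into $A\in\mathbb R^{Lm\times d}$ and $B\in\mathbb R^{d\times Lm}$, and let $\ell(k)$ be the layer of neuron $k$. Fix a token $t$. For a unit vector $x$, let $Y_\ell(x)$ be the normalized input of MLP $\ell$ when $\theta$ processes the single position $(t,x/\alpha)$. Extend $Y_\ell$ to $\mathbb R^d$ by positive homogeneity, and put

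$$
\omega_k(x)=\sigma\big(a_k'\cdot Y_{\ell(k)}(x)\big)-\sigma\big(a_k\cdot Y_{\ell(k)}(x)\big).
$$

Let $\varphi$ be the logistic function. For unit vectors $x,y$ and $v=y-x$, put

$$
\Psi(x,y)=\sum_j\Big[\varphi(x^\top M_jv)\,w(x)^\top\Delta N_jv+\varphi'(x^\top M_jv)\,(x^\top\Delta M_jv)\,w(x)^\top N_jv\Big].
$$

**Lemma 4.** *Each $Y_\ell-\mathrm{id}$ is $C\alpha$-Lipschitz on $\mathbb R^d$. For every token $t$ and all unit $x,y$,*

$$
\frac{\Delta u\cdot x}\alpha+w(x)\cdot\Big[\Delta e_t+\sum_j\Delta N_jx+\Delta B\,\sigma(Ax)+B\,\omega(x)\Big]=O(F+\alpha\eta),\tag{5}
$$

$$
|\Psi(x,y)|\le C\big(F+\alpha\eta+\|\Delta A\|\big),\tag{6}
$$

$$
D(\Delta U)/\alpha\le C(F+\beta).\tag{7}
$$

The proof is in Appendix A.2. We separate the terms according to their smoothness.

**The MLP input matrices create jumps.** The term $\omega$ can change by order $\eta$ when $x$ moves a distance of order $\eta$ across neuron boundaries. All other terms change by $O(\eta^2)$. To obtain a spectral bound, we cross order $d$ chosen boundaries at once while controlling the effect on all other neurons.

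**Lemma 5.** $\|\Delta A\|\le C\mathcal E$.

**A second position isolates attention.** Finitely many singular vectors witness the spectral norms of all heads. Restricting $\Psi$ to their span removes the dependence on width.

**Lemma 6.** $\max_j\{\|\Delta M_j\|,\|\Delta N_j\|\}\le C\sup_{|x|=|y|=1}|\Psi(x,y)|$.

**The MLP output matrices create kinks.** We average the input along the boundaries of a chosen set of neurons. Their kinks survive, and all other neurons become smooth.

**Lemma 7.** *For every $0<\gamma<1$ there is $C_\gamma$, depending only on $\gamma,K,L,H$, such that*

$$
\|\Delta B\|+\max_t|\Delta e_t|\le C\gamma\eta+C_\gamma\mathcal E.
$$

Appendices A.3–A.6 prove these three lemmas.

*Proof of Theorem 2.* The upper bound is proved in Appendix A.1. Lemmas 5–7, together with (6) and (7), give

$$
\eta\le C\gamma\eta+C_\gamma\big(F+\alpha^{1/4}\eta\big).
$$

Choose $\gamma$ with $C\gamma\le1/4$, and then $\alpha$ with $C_\gamma\alpha^{1/4}\le1/4$. It follows that $\eta\le2C_\gamma F$, and hence

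$$
\mathcal D\le K\eta\le2KC_\gamma R_0\,\mathcal H_{R_0}\le2KC_\gamma R_0\,\mathcal H_R.
$$

Decreasing $c_0$ if necessary completes the proof. ∎

## 5 The optimizer

**One constraint determines a rule for every parameter group.** Write $G_W$ for the gradient of a loss $\mathcal L$ with respect to $W$. Let $\mathsf{RN}$ scale each nonzero row to unit length. Let $\operatorname{msign}$ replace each nonzero singular value by one.

For $\rho>0$, put $\bar\rho=\rho/D(U)$. We apply RowNorm to the head and the embeddings, and Muon to each MLP matrix $W$:

$$
\Delta U=-\tfrac\rho2\,\mathsf{RN}(G_U),\qquad \Delta E=-\bar\rho\,\mathsf{RN}(G_E),\qquad \Delta W=-\bar\rho\operatorname{msign}(G_W).
$$

For each attention product $PQ^\top$, let $S_P=(P^\top P)^{-1/2}$ and $S_Q=(Q^\top Q)^{-1/2}$. We split the Compositional Muon constraint evenly between the factors (Keigwin et al., 2026; see Cesista et al., 2026, for this closed form):

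$$
\Delta P=-\tfrac{\bar\rho}2\operatorname{msign}(G_PS_Q)S_Q,\qquad
\Delta Q=-\tfrac{\bar\rho}2\operatorname{msign}(G_QS_P)S_P .
$$

Call the updated weights $\theta_\rho$. Writing $\|G\|_{2,1}$ for the sum of the row norms, define

$$
\mathcal G=\|G_U\|_{2,1}+\frac1{D(U)}\Big[\|G_E\|_{2,1}+\sum_W\|G_W\|_*+\sum_{(P,Q)}\big(\|G_PS_Q\|_*+\|G_QS_P\|_*\big)\Big].
$$

**No local update does better by more than a constant.** Among networks of the same architecture, let

$$
\Delta_\star(\varepsilon)=\sup\big\{\mathcal L(\theta)-\mathcal L(\theta'):\ \mathcal H_R(\theta,\theta')\le\varepsilon,\ \ \mathcal D(\theta,\theta')\le c_0D(U)\big\}.
$$

The competitor $\theta'$ may coordinate all layers and use complete knowledge of the loss.

**Theorem 8.** *Assume the hypotheses of Theorem 2, and let the attention factors have full column rank. Let $\mathcal L$ depend on the weights only through $p_\theta$ and be differentiable at $\theta$ with nonzero gradient. Set $\rho=\varepsilon/(2C_0)$. For all $\varepsilon>0$ below a threshold depending on $\theta$ and $\mathcal L$, the point $\theta_\rho$ is feasible and*

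$$
\frac{\varepsilon\,\mathcal G}{8C_0}\ \le\ \mathcal L(\theta)-\mathcal L(\theta_\rho)\ \le\ \Delta_\star(\varepsilon)\ \le\ \frac{4\varepsilon\,\mathcal G}{c_0}.
$$

The approximation ratio $c_0/(32C_0)$ is independent of the loss, width, vocabulary size and context length. The theorem applies to cross-entropy on any finite batch with nonzero gradient and no preactivation exactly at zero. Appendix A.8 gives the proof.

## 6 Discussion

*Could a different choice of norms describe the same trust region?* Theorem 2 is two-sided, so any such choice must be locally equivalent to (1). The usual alternatives are not.

Consider small updates of a single $B_\ell$ with spectral norm $\eta$. By Theorem 2 and inequality (8) below, all of them have Hilbert distance of order $D(U)\eta$. Their Frobenius norms range from $\eta$ to $\eta\sqrt{\min(m,d)}$, and their largest entries range from $\eta/\sqrt{md}$ to $\eta$. Similarly, centered head updates of diameter $\eta$ have spectral norms ranging from order $\eta$ to order $\eta\sqrt V$. No choice of learning rate therefore matches the Hilbert trust region, uniformly in model size, to that of gradient descent, sign descent, or Muon on the head.

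**The nonlinearity helps Muon.** If ReLU were replaced by the identity, an MLP would depend only on $B_\ell A_\ell$, and separate spectral constraints would charge for many invisible updates. Theorem 2 shows that ReLU locally removes this freedom, apart from rescaling, with a margin that does not shrink with width. Attention has no nonlinearity between its paired factors, which is why it requires constraints on products.

**Limitations.** The constants depend on depth and head count, and the compactness argument in Lemma 6 does not make them explicit. The radius $R_0$ may be large. At that radius, each residual branch is small relative to the stream. We do not prove the lower bound for smaller radii or for token sequences without the free vectors $x_i$.

Condition (R1) corresponds to $1/d_h$ attention scaling with a fixed number of heads. We do not treat rotary positions, QK normalization, biases, tied embeddings, or smooth and gated activations. Nor do we show that regularity persists over a long training run. Theorem 8 concerns one step with exact gradients and makes no claim about final model quality.

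## 7 Related work

**Optimizers from module geometry.** Yang et al. (2023) connect spectral norms to feature changes at large width. Large et al. (2024) bound a network's sensitivity by a modular norm and identify approximate tightness of such bounds as the desirable case. Our upper bound follows their approach. Bernstein & Newhouse (2024) and Pethick et al. (2025) turn layerwise norms into updates. Lau & Su (2026) and Ma et al. (2026) study row-wise rules for embeddings and heads. The update rules of Section 5 come from this literature. Our contribution is the converse inequality that makes them jointly near-optimal.

**Composed modules.** The closest work is Somasundaram et al. (2026), from which we take the Hilbert constraint and the row diameter. Keigwin et al. (2026) and Cesista et al. (2026) study steepest descent for products of two matrices. Stolfo et al. (2024) find neurons that write into the effective null space of the head and act through the final normalization. Identity (2) is a worst-case counterpart of that mechanism.

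**Identifiability and inverse stability.** Bona-Pellissier et al. (2021) and Grillo & Montúfar (2026) study when a ReLU network's function determines its weights. Konda (2026) studies identifiability for decoder Transformers. Berner et al. (2019) discuss the general failure of inverse stability in the uniform norm and prove a Sobolev version for shallow networks. Grohs & Trödler (2026) prove stability results for tanh networks. We know of no published bound for deep Transformers that is uniform in width and holds in spectral norm.

Several of our tools have established origins. Probing ReLU boundaries is standard in model extraction (Rolnick & Kording, 2020; Carlini et al., 2020). Fefferman (1994) identifies sigmoidal networks through complex poles. Lemma 9 is a dual certificate of the kind used by Candès & Tao (2005). The random partition in Appendix A.4 is the decoupling device of Bourgain & Tzafriri (1987).

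## 8 Conclusion

For regular ReLU Transformers of fixed depth and head count on a sufficiently large input ball, one Hilbert constraint on the prediction determines the local geometry of every parameter group, up to constants. The row diameter governs the head, while the final normalization and the ReLU boundaries restore spectral geometry inside the network. In this setting, coordinating layers can improve a small step by at most a constant factor. The sharp dependence on depth, and the corresponding statement for gated activations, remain open.

## References

- J. Berner, D. Elbrächter, P. Grohs. How degenerate is the parametrization of neural networks with the ReLU activation function? arXiv:1905.09803, 2019.
- J. Bernstein, L. Newhouse. Modular duality in deep learning. arXiv:2410.21265, 2024.
- J. Bona-Pellissier, F. Bachoc, F. Malgouyres. Parameter identifiability of a deep feedforward ReLU neural network. arXiv:2112.12982, 2021.
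- J. Bourgain, L. Tzafriri. Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel J. Math.* 57, 1987.
- E. Candès, T. Tao. Decoding by linear programming. *IEEE Trans. Inf. Theory* 51, 2005.
- N. Carlini, M. Jagielski, I. Mironov. Cryptanalytic extraction of neural network models. CRYPTO, 2020.
- F. L. Cesista, K. Crowson, C. Simal, S. Biderman. LoRA-Muon: Spectral steepest descent on the low-rank manifold. arXiv:2606.12921, 2026.
- K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I, 2001.
- C. Fefferman. Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana* 10, 1994.
- M. Grillo, G. Montúfar. Most ReLU networks admit identifiable parameters. arXiv:2605.03601, 2026.
- P. Grohs, M. Trödler. Full rank and stable sampling of tanh networks. arXiv:2611.25867, 2026.
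- K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. 2024.
- B. Keigwin et al. Compositional Muon. 2026. As described in Somasundaram et al. (2026).
- P. V. Konda. Identifiability of LLaMA-style decoders. arXiv:2612.02679, 2026.
- T. Large, Y. Liu, M. Huh, H. Bahng, P. Isola, J. Bernstein. Scalable optimization in the modular norm. arXiv:2405.14813, 2024.
- T. T.-K. Lau, W. Su. Symmetry-compatible principle for optimizer design. arXiv:2605.18106, 2026.
- L. Ma, X. Luo, M. Wang, A. Grama, P. Drineas, B. Bullins. MuonIO: Principled norm-aware descent for embedding tables and language model heads. arXiv:2610.02705, 2026.
- T. Pethick et al. Training deep learning models with norm-constrained LMOs. arXiv:2502.07529, 2025.
- D. Rolnick, K. Kording. Reverse-engineering deep ReLU networks. ICML, 2020.
- A. Somasundaram, C. Guille-Escuret, A. Moreno, Z. Liu, E. Xing. Taming softmax at the limits of Muon: A unified approach through Hilbert geometry. arXiv:2610.17588, 2026.
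- A. Stolfo et al. Confidence regulation neurons in language models. NeurIPS, 2024.
- G. Yang, J. Simon, J. Bernstein. A spectral condition for feature learning. arXiv:2310.17813, 2023.

## A Proofs

### A.1 The upper bound and the unnormalized model

**The upper bound in Theorem 2.** Take any rescaling of $\theta'$ with $\beta=\beta(\Delta\theta)\le1$. Measure sequences by their largest Euclidean norm over positions. Let $f_b$ and $f_b'$ be the residual branches of block $b$, viewed as maps on sequences in the unit ball. They satisfy three bounds:

- Both maps are bounded by $C$.
- Both maps are $C$-Lipschitz.
- Their difference is bounded by $C\beta$.

For an MLP these are immediate. For attention, each score moves by at most $\|\Delta M_j\|+C\max_i|\Delta y_i|$. The $\ell_1$ change in a softmax is at most twice the largest score change. This proves the three bounds uniformly in $T$.

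The map $\nu$ takes values in the unit ball and is $\delta^{-1/2}$-Lipschitz. Induction over the $2L$ blocks shows that the final normalized states satisfy $|y'-y|\le C_\delta\beta$. Every logit difference then changes by at most $D(\Delta U)+C_\delta D(U)\beta$. Taking the infimum over rescalings proves the upper bound.

**Proof of Proposition 1.** Suppose only one matrix $B_\ell$ changes, by spectral norm $\eta\le1$. A rescaling with $\mu=\max_k|\lambda_k-1|$ changes some input matrix by at least $\mu/K$. If $\mu\le\eta/(8K)$, it changes $B_\ell'$ by at most $2\mu(K+1)\le\eta/2$. In either case,

$$
\frac{D(U)\eta}{8K^2}\le\mathcal D(\theta,\theta')\le D(U)\eta.\tag{8}
$$

A uniform unit vector $\xi$ satisfies $\Pr(|v\cdot\xi|>\lambda|v|)\le2e^{-d\lambda^2/2}$. A union bound over row pairs gives a unit $\xi$ with

$$
|(U_t-U_{t'})\cdot\xi|\le2D(U)\sqrt{\log V/d}\qquad\text{for all }t,t'.
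$$

Add $\eta\xi$ to one column of $B_L$. The activation of that neuron is at most $K$, so $\mathcal H_\infty\le2K\eta D(U)\sqrt{\log V/d}$. Now apply (8). ∎

### A.2 Proof of Lemma 4

Use input vectors $x_i/\alpha$ with $|x_i|=1$. At any depth, the scaled stream is $\bar h_i=\alpha h_i=x_i+\alpha o_i$. Here $o_i$ is the embedding plus all preceding branch outputs, so $|o_i|\le C$. We have $\nu(h_i)=\bar\nu(\bar h_i)$, where

$$
\bar\nu(v)=\frac v{\sqrt{|v|^2+\alpha^2\delta}}.
$$

On $|v|\ge1/2$, the first two derivatives of $\bar\nu$ are bounded by absolute constants. If $x$ is a unit vector and $|v-x|\le C\alpha$, then

$$
\bar\nu(v)=x+O(\alpha),\qquad \nabla\bar\nu(v)=I-xx^\top+O(\alpha).
$$

Let $y^b$ and $y'^b$ be the normalized inputs of block $b$ in the two networks. Induction with the three bounds of Appendix A.1 gives

$$
y_i^b=x_i+O(\alpha),\qquad y_i'^b-y_i^b=O(\alpha\beta).\tag{9}
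$$

The same estimates hold for the final normalized states.

For one position, the same induction shows that $o$ is $C$-Lipschitz in $x$ on the sphere. Moreover,

$$
Y_\ell(x)-x=\big((1+\alpha^2\delta)^{-1/2}-1\big)x+\alpha\int_0^1\nabla\bar\nu(x+\lambda\alpha o)\,o\;d\lambda.
$$

This function is bounded by $C\alpha$ and is $C\alpha$-Lipschitz on the sphere. Its homogeneous extension is therefore $C\alpha$-Lipschitz.

By (9), the final scaled streams differ by

$$
\alpha\Big[\Delta e_{t_n}+\sum_b(f_b'-f_b)(y^b)_n\Big]+O(\alpha^2\eta).
$$

The logit difference between $t_+$ and $t_-$ changes by at most $\alpha F$. Expanding the final normalization and dividing by $\alpha$ gives

$$
\frac{\Delta u\cdot x_n}\alpha+w(x_n)\cdot\Big[\Delta e_{t_n}+\sum_b(f_b'-f_b)(y^b)_n\Big]=O(F+\alpha\eta).\tag{10}
$$

For an MLP,

$$
(f'-f)(y)=\Delta B_\ell\,\sigma(A_\ell'y)+B_\ell\big[\sigma(A_\ell'y)-\sigma(A_\ell y)\big].
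$$

Since $\eta\le\alpha$, the first term equals $\Delta B_\ell\sigma(A_\ell x_n)+O(\alpha\eta)$. The second is always $O(\|\Delta A\|)$. For one position, the second terms sum to $B\omega(x)$, and head $j$ contributes $\Delta N_jx+O(\alpha\eta)$. This proves (5).

On two normalized vectors $(y,x)$ with $v=y-x$, head $j$ outputs $N_j\big(x+\varphi(x^\top M_jv)v\big)$ at the last position. This expression has bounded second derivatives in $(M_j,N_j,x,y)$ with respect to the spectral and Euclidean norms. Up to $O(\alpha\eta)$, its contribution to (10) is thus its derivative in the direction $(\Delta M_j,\Delta N_j)$, evaluated at the unit inputs.

Subtract (10) for the input $(x)$ from (10) for the input $(y,x)$, using the same last token. The terms $\Delta u$, $\Delta e_t$, $\Delta N_jx$ and $\Delta B\sigma(Ax)$ cancel. What remains is (6).

Finally, let $v=\Delta U_t-\Delta U_{t'}$ attain the diameter, and use the one-position input in the direction of $v$. The corresponding logit difference and (9) give $(1-C\alpha)|v|\le\alpha F+C\alpha\beta$. This proves (7). ∎

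### A.3 Two tools

Let $s=\lfloor d/(4K)\rfloor$. For $d\ge4K$, we have $s\ge d/(8K)$ and $2s+1\le d/K$. The neurons can be covered by at most $C$ sets of size at most $s$, each within one layer.

For a set $S$ of at most $s$ neurons, let $A_S$ consist of the corresponding rows. Let $\Pi_S$ be the orthogonal projection onto $\ker A_S$, and let $A_S^+$ be the pseudoinverse. Condition (R3) gives

$$
A_SA_S^+=I,\qquad\|A_S^+\|\le K,\qquad|\Pi_Su|\ge\frac1K,\qquad|\Pi_Sa_k|\ge\frac1K\quad(k\notin S).
$$

The first tool prescribes the preactivations in $S$ while barely moving any other one.

**Lemma 9.** *For $|S|\le s$ and $v\in\mathbb R^S$, there is $\zeta\in\mathbb R^d$ with*

$$
A_S\zeta=v,\qquad|\zeta|\le K|v|,\qquad|a_k\cdot\zeta|\le C|v|/\sqrt d\quad(k\notin S).
$$

*Proof.* Assume $|v|=1$ and extend $v$ by zero. Given $\lambda\in\mathbb R^{Lm}$, let $S'$ index its $s$ largest entries in absolute value outside $S$, or all of them if there are fewer. The entries outside $S\cup S'$ have Euclidean norm at most $\|\lambda_{S^c}\|_1/\sqrt s$. Applying (R3) to $S\cup S'$ gives

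$$
\lambda\cdot v\le|\lambda_{S\cup S'}|\le K|A^\top\lambda|+\frac C{\sqrt d}\|\lambda_{S^c}\|_1.
$$

The right side is the support function of the compact convex set

$$
\{A\zeta+z:\ |\zeta|\le K,\ z_S=0,\ \|z\|_\infty\le C/\sqrt d\}.
$$

Hence $v$ belongs to this set. ∎

The second tool lets us choose the reading direction independently of the activations.

**Lemma 10.** *Let $P_k,Q_k$ be finitely many polynomials of degree at most two on a Euclidean space of dimension at least two. For all $x,y$ in its unit ball,*

$$
\sum_k|P_k(x)|\,|Q_k(y)|\le C\sup_{|z|\le1}\sum_k|P_k(z)Q_k(z)|,
$$

*with an absolute constant $C$.*

*Proof.* Let $\mathbb D$ be the unit disc in a two-dimensional subspace containing $x$ and $y$. A product of nonzero polynomials is nonzero. Compactness in the six-dimensional space of quadratics therefore gives

$$
\sup_{\mathbb D}|P|\,\sup_{\mathbb D}|Q|\le C\int_{\mathbb D}|PQ|.
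$$

Sum this inequality over $k$. ∎

### A.4 Proof of Lemma 5

Put $\tau=\alpha^{1/4}$, so that $\eta\le\tau^4$ and $\mathcal E=F+\tau\eta$. Fix a set $S$ of at most $s$ neurons in one layer $\ell$, and a unit vector $\xi\in\ker A_S$. We first prove

$$
\sum_{k\in S}|b_k\cdot w(\xi)|\,|\Delta a_k\cdot\xi|\le C\mathcal E.\tag{11}
$$

**Choosing a base point.** By Lemma 4 and the contraction principle, $Y_\ell$ is a bijection of $\mathbb R^d$. Both $Y_\ell^{-1}-\mathrm{id}$ and $Y_{\ell'}\circ Y_\ell^{-1}-\mathrm{id}$ are $C\alpha$-Lipschitz. Draw $g\sim N(0,\tau^2\Pi_S/d)$ and set

$$
x=Y_\ell^{-1}(\xi+g),\qquad z_k=a_k\cdot Y_{\ell(k)}(x).
$$

Then $z_k=0$ for $k\in S$.

For $k\notin S$, move $g$ in the direction $\Pi_Sa_k/|\Pi_Sa_k|$. Along it, $z_k$ increases at rate at least $1/K-C\alpha\ge1/(2K)$. The corresponding Gaussian coordinate has density at most $\sqrt d/\tau$. Hence

$$
\Pr\big(|z_k|\le2\tau^3/\sqrt d\big)\le C\tau^2.
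$$

By Markov's inequality, some $g$ has $|g|\le2\tau$ and at most $C\tau^2d$ such indices. Fix this $g$. Then $x=\xi+O(\tau)$.

Normalize $x$ and rescale $z$ accordingly. By homogeneity, we obtain a unit vector $x=\xi+O(\tau)$ with $z_S=0$ and

$$
\#\{k\notin S:|z_k|\le\tau^3/\sqrt d\}\le C\tau^2d.\tag{12}
$$

**Crossing the chosen boundaries.** Put $q_k=\Delta a_k\cdot Y_{\ell(k)}(x)$ for all $k$, so that $|q|\le C\eta$. For $k\in S$, choose $\epsilon_k\in\{\pm1\}$ with $\epsilon_kq_k\,(b_k\cdot w(x))\ge0$. Lemma 9 gives $|\zeta|\le C\eta$ such that $v=A\zeta$ satisfies

$$
v_k=\epsilon_k|q_k|\quad(k\in S),\qquad|v_k|\le C\eta/\sqrt d\quad(k\notin S).
$$

For every layer, $Y_{\ell'}(x\pm\zeta)=Y_{\ell'}(x)\pm\zeta+O(\alpha\eta)$. Also $|\Delta A\,\zeta|\le C\eta^2\le C\alpha\eta$. Thus $\omega(x+\zeta)-\omega(x-\zeta)=\psi+O(\alpha\eta)$ in Euclidean norm, where

$$
\psi=\big[\sigma(z+q+v)-\sigma(z+v)\big]-\big[\sigma(z+q-v)-\sigma(z-v)\big].
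$$

For $k\in S$, substitution gives $\psi_k=\epsilon_kq_k$.

For $k\notin S$, we always have $|\psi_k|\le4|v_k|$, and $\psi_k=0$ if $|z_k|>|q_k|+|v_k|$. At most $Cd\eta^2/\tau^6\le C\tau^2d$ indices satisfy $|q_k|+|v_k|\ge\tau^3/\sqrt d$. With (12), this shows that at most $C\tau^2d$ coordinates of $\psi$ outside $S$ are nonzero. Therefore $|\psi_{S^c}|\le C\tau\eta$.

Subtract (5) at the two unit vectors $(x\pm\zeta)/|x\pm\zeta|$. Both are within $C\eta$ of $x$. The terms without $\omega$ are $C\eta$-Lipschitz. The map $\omega$ is homogeneous and has norm at most $C\eta$ on the sphere. Consequently,

$$
w(x)\cdot B\big[\omega(x+\zeta)-\omega(x-\zeta)\big]=O(F+\alpha\eta).
$$

It follows that $\sum_{k\in S}|b_k\cdot w(x)|\,|q_k|\le C\mathcal E$. Replacing $x$ and $Y_\ell(x)$ by $\xi$ costs at most $C\tau\eta$ by Cauchy–Schwarz. This proves (11).

**Obtaining a spectral bound.** Apply Lemma 10 to (11) on $Z=\ker A_S$. Then use (2) and $|\Pi_Su|\ge1/K$. For every unit $\xi\in Z$ and every $y\in Z\cap u^\perp$, we obtain

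$$
\sum_{k\in S}|b_k\cdot y|\,|\Delta a_k\cdot\xi|\le C\mathcal E\,|y|.
$$

By (R3) for the family $\{u,a_k,b_k:k\in S\}$, any unit vector in $\mathbb R^S$ equals $(b_k\cdot y)_{k\in S}$ for such a $y$ with $|y|\le K$. Hence

$$
\|\Delta A_S\Pi_S\|\le C\mathcal E.\tag{13}
$$

**Only rescalings remain.** Let $X=\Delta A_SA_S^+$. For $I\subset S$, the matrix $A_S^+$ sends vectors supported on $S\setminus I$ into $\ker A_I$. Applying (13) to $I$ shows that the $I\times(S\setminus I)$ block of $X$ has norm at most $C\mathcal E$.

Pad this block with zeros and average over a uniformly random subset $I$. The result is one quarter of the off-diagonal part of $X$. Therefore, in spectral norm,

$$
\Delta A_S=\Delta A_S\Pi_S+XA_S=\operatorname{diag}(X)A_S+O(\mathcal E).
$$

Taking the inner product of row $k$ with $a_k$ and using (4) gives $|X_{kk}|\le C\mathcal E$. Thus $\|\Delta A_S\|\le C\mathcal E$. At most $C$ such sets cover all neurons. ∎

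### A.5 Proof of Lemma 6

**Reduction to fixed dimension.** Let $J=LH$. Choose a subspace $Z$ of dimension $2J^2+6J+1$ that contains $u$ and a leading pair of singular vectors for each of

$$
M_j,\quad N_j,\quad\Delta M_j,\quad\Delta N_j,\quad M_j\pm M_{j'}\ \ (j<j').
$$

Compressing these matrices to $Z$ preserves their spectral norms. It also preserves $\Psi(x,y)$ for $x,y\in Z$, because $w(x)\in Z$.

The dimension now depends only on $J$. Consider the tuples $(u,M_j,N_j,\Delta M_j,\Delta N_j)$ with $|u|=1$, $\|M_j\|,\|N_j\|\le K$, condition (R2), and $\max_j\{\|\Delta M_j\|,\|\Delta N_j\|\}=1$. They form a compact set, on which $\sup|\Psi|$ is continuous. Since $\Psi$ is linear in the update, it suffices to show that $\Psi\equiv0$ forces the update to vanish.

**Distinct heads have distinct poles.** By (2), the vectors $w(x)$ span $Z$. Together with (R2), this shows that a dense set of unit vectors $x$ satisfies

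$$
M_j^\top x\ne0,\qquad(M_j\pm M_{j'})^\top x\ne0,\qquad N_j^\top w(x)\ne0
$$

for all $j$ and all $j'\ne j$. Fix such an $x$.

The formula for $\Psi$ depends on $y$ through at most $4J<\dim Z$ linear forms. Any point of the unit ball can be moved to the sphere along their common kernel. The formula therefore vanishes on the ball, and by analyticity it vanishes for every $v\in Z$.

For a dense set of $v$, the numbers $\mu_j=x^\top M_jv$ have distinct nonzero absolute values, and $w(x)^\top N_jv\ne0$ for all $j$. Evaluating at $\lambda v$ and dividing by $\lambda$ gives

$$
\sum_j\big[p_j\,\varphi(\lambda\mu_j)+q_j\,\lambda\,\varphi'(\lambda\mu_j)\big]=0,
$$

where $p_j=w(x)^\top\Delta N_jv$ and $q_j=(x^\top\Delta M_jv)\,w(x)^\top N_jv$. This identity extends meromorphically in $\lambda$.

Suppose some $(p_j,q_j)$ is nonzero, and choose such a $j$ with the largest $|\mu_j|$. At $\lambda=\mathrm i\pi/\mu_j$, its term has a double pole if $q_j\neq0$ and a simple pole otherwise. Every other nonzero term is regular there, since $\varphi$ has no pole of modulus less than $\pi$. This is a contradiction.

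Thus all $p_j$ and $q_j$ vanish. By density in $v$ and $x$, we get $\Delta M_j=0$ and $w(x)^\top\Delta N_j=0$ for all $x$. The vectors $w(x)$ span $Z$, so $\Delta N_j=0$. ∎

### A.6 Proof of Lemma 7

By Lemma 5, $|\omega(x)|\le C\mathcal E$ on the sphere, for every token $t$. Add (5) at $x$ and $-x$. The map $w$ is even, so the terms containing $\Delta u$ and $\Delta N_j$ cancel. Set $c(x)=\Delta B^\top w(x)$. By homogeneity,

$$
\Gamma(x):=2|x|\,w(x)\cdot\Delta e_t+\sum_kc_k(x)\,|a_k\cdot x|
\quad\text{satisfies}\quad
|\Gamma(x)|\le C\mathcal E\,|x|^3\tag{14}
$$

for all $x\in\mathbb R^d$.

**Preserving a chosen set of kinks.** Fix $|x|\le1$ and $|S|\le s$. Take $\zeta$ from Lemma 9 with $A_S\zeta=A_Sx$, so that $|\zeta|\le C$. Put $x_\lambda=x+(\lambda-1)\zeta$ and draw $g\sim N(0,\gamma^2\Pi_S/d)$.

For $k\in S$, we have $a_k\cdot(x_\lambda+g)=\lambda\,a_k\cdot x$. Hence, for $|\lambda|\le1$,

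$$
\mathbb E\,\Gamma(x_\lambda+g)=|\lambda|\,q(\lambda)+\phi(\lambda)=O(\mathcal E),\qquad
q(\lambda)=\sum_{k\in S}\mathbb E\,c_k(x_\lambda+g)\,|a_k\cdot x|.\tag{15}
$$

Here $q$ is a polynomial of degree at most two. The function $\phi$ collects the embedding term and the neurons outside $S$.

**Everything else is smooth.** We claim that $\phi$ is $C^4$ on $[-1,1]$, with $|\phi^{(4)}|\le C_\gamma\eta$.

For $k\notin S$, let $r_k=(a_k\cdot\zeta)\,\Pi_Sa_k/|\Pi_Sa_k|^2$. Then $r_k\in\ker A_S$, $a_k\cdot r_k=a_k\cdot\zeta$, and $|r_k|\le C/\sqrt d$. Shifting the Gaussian by $\lambda r_k$ writes the contribution of neuron $k$ as

$$
\phi_k(\lambda)=\mathbb E\Big[c_k\big(x_0+g+\lambda(\zeta-r_k)\big)\;|a_k\cdot(x_0+g)|\;\Lambda_k(\lambda)\Big],
$$

where

$$
\Lambda_k(\lambda)=\exp\Big(\frac d{\gamma^2}\big(\lambda\,r_k\cdot g-\tfrac12\lambda^2|r_k|^2\big)\Big).
$$

We bound the three factors in turn.

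1. The first is a quadratic polynomial in $\lambda$. Let $\chi_k$ be its largest absolute coefficient. If $r_k$ is deleted, each coefficient becomes the $k$th coordinate of $\Delta B^\top v$, for a vector $v$ that does not depend on $k$ and has $|v|\le C(1+|g|^2)$. Restoring $r_k$ changes the coefficient by at most $C\eta(1+|g|)/\sqrt d$. Since $Lm\le Cd$, we get $\sum_k\mathbb E\chi_k^2\le C\eta^2$.
2. The second does not depend on $\lambda$. Its $L^4$ norm is at most $|a_k\cdot x_0|+C/\sqrt d$. The squares of these bounds sum to at most $C$.
3. Because $d|r_k|^2\le C$, the third factor and its first four derivatives have $L^4$ norm at most $C_\gamma$, even after taking the supremum over $|\lambda|\le1$.

We may therefore differentiate under the expectation. Hölder's inequality with exponents $(2,4,4)$, followed by Cauchy–Schwarz over $k$, gives $\sum_{k\notin S}|\phi_k^{(4)}|\le C_\gamma\eta$.

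For the embedding term, the $i$th derivative of $z\mapsto|z|w(z)$ along $\zeta$ has norm at most $C|z|^{3-i}$ for $i\le4$. Let $g^\perp$ be the projection of $g$ onto $\ker A_S\cap\{x,\zeta\}^\perp$, which has dimension at least $d/2$. Then $|x_\lambda+g|\ge|g^\perp|$ for every $\lambda$, and $\mathbb E|g^\perp|^{-1}\le C/\gamma$. Differentiating under the expectation proves the claim.

**A smooth function cannot cancel the kinks.** Let $0<\varrho\le1$. On $[-\varrho,\varrho]$, the function $\phi$ differs from a cubic polynomial by at most $C_\gamma\eta\varrho^4$. The seven functions

$$
1,\quad\lambda,\quad\lambda^2,\quad\lambda^3,\quad|\lambda|,\quad\lambda|\lambda|,\quad\lambda^2|\lambda|
$$

are linearly independent on $[-1,1]$. The coefficients of any linear combination are thus bounded by an absolute constant times its supremum. Substituting $\varrho\lambda$ for $\lambda$ in (15) gives

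$$
|q(1)|\le C\mathcal E\varrho^{-3}+C_\gamma\eta\varrho.
$$

Choose $\varrho$ so that the last term is at most $\gamma\eta$. Since $c$ is a homogeneous quadratic, $\mathbb Ec(x+g)=c(x)+\mathbb Ec(g)$, and $|\mathbb Ec(g)|\le C\gamma^2\eta$. After enlarging $C_\gamma$, we conclude that

$$
\Big|\sum_{k\in S}c_k(x)\,|a_k\cdot x|\Big|\le\mathcal E',\qquad\mathcal E':=C\gamma\eta+C_\gamma\mathcal E.
$$

**Recovering the matrices.** This estimate holds for every $S$ of size at most $s$. For each $x$, partition the neurons into at most $C$ such sets, on each of which $c_k(x)$ has one sign. Summing gives

$$
\sum_k|c_k(x)|\,|a_k\cdot x|\le C\mathcal E'\qquad(|x|\le1).
$$

Lemma 10 now gives $\sum_k|c_k(x)|\,|a_k\cdot y|\le C\mathcal E'|y|$ for all $y$. Taking $y=A_S^+v$ over unit vectors $v$ yields $|c_S(x)|\le C\mathcal E'$. Covering the neurons gives $|\Delta B^\top w(x)|\le C\mathcal E'$.

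By (3), $\|\Delta B\|\le C\mathcal E'$. Substituting into (14) gives $|w(x)\cdot\Delta e_t|\le C\mathcal E'$ on the sphere. A second use of (3) bounds $|\Delta e_t|$ by $C\mathcal E'$. ∎

### A.7 Proof of Proposition 3

We use the following bound (Davidson & Szarek, 2001, Theorem II.13). For $p\ge q$, all singular values of a $p\times q$ standard Gaussian matrix lie in $[\sqrt p-\sqrt q-z,\ \sqrt p+\sqrt q+z]$ with probability at least $1-2e^{-z^2/2}$. The upper estimate gives (R1). We may assume that $d$ is large.

For (R2), note that a standard Gaussian vector in $\mathbb R^p$ with any mean has norm at least $\sqrt p/2$, except with probability $Ce^{-cp}$. This follows by projecting away the mean.

Fix a unit vector $e$. This fact first gives $|W_K^\top e|\ge\kappa/(2\sqrt{K_1})$. Now condition on everything except $W_Q$, and apply it to $(W_QW_K^\top-M)e$ for $M\in\{0,\pm M_{j'}\}$ with $j'\neq j$. The resulting norm is at least $\kappa^2/(4\sqrt{K_1})$. The same argument treats $N_j$. A union bound over heads gives (R2).

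For (R3), choose $t_\pm$ attaining $D(U)$. Fix $q\le d/16$ of the neuron vectors. Project them onto the orthogonal complement of $u$ and of their $q$ means. The result is $\kappa/\sqrt d$ times a standard Gaussian matrix with at least $d-q-1$ rows. Its smallest singular value is at least $\kappa/4$, except with probability $2e^{-d/32}$.

There are at most $(2eLK_1K)^{d/K}$ subfamilies of size at most $d/K$. This is at most $e^{d/64}$ when $K$ is large, so with probability at least $1-2e^{-d/64}$ the estimate holds for all of them.

If $v=\lambda_0u+\sum_i\lambda_iv_i$ for such a subfamily, projection gives $|(\lambda_i)_{i\ge1}|\le4|v|/\kappa$. The norm bounds in (R1) then give $|\lambda_0|\le C|v|$. Enlarging $K$ proves (R3). ∎

### A.8 Proof of Theorem 8

Asymptotic notation in this subsection refers to $\varepsilon\to0$ with $\theta$ and $\mathcal L$ fixed.

**The proposed update.** The matrix $QS_Q$ has orthonormal columns, so $\|\Delta P\,Q^\top\|\le\bar\rho/2$. Likewise $\|P\,\Delta Q^\top\|\le\bar\rho/2$. The remaining term in the product is $O(\rho^2)$. Hence $\mathcal D(\theta,\theta_\rho)\le2\rho$ for small $\rho$, and Theorem 2 shows that $\theta_\rho$ is feasible.

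We have $\langle G,\operatorname{msign}G\rangle=\|G\|_*$ and $\langle G,\mathsf{RN}(G)\rangle=\|G\|_{2,1}$. The loss therefore decreases by at least $\rho\mathcal G/2-o(\rho)$. Since $\mathcal G>0$, this is at least $\varepsilon\mathcal G/(8C_0)$ for small $\varepsilon$.

**An arbitrary competitor.** Let $\theta'$ be feasible. Theorem 2 gives $\mathcal D(\theta,\theta')\le\varepsilon/c_0$. We modify $\theta'$ in three ways that preserve its predictions.

First, rescale it so that $D(U)\beta(\Delta\theta)\le2\varepsilon/c_0$. Second, translate all rows of $U'$ so that one row of $\Delta U$ vanishes. Every row of $\Delta U$ then has norm at most $\varepsilon/c_0$.

Third, refactor each attention product $M'=PQ^\top+\Delta M$, which has rank at most $d_h$. Let $\Pi$ be the orthogonal projection onto the columns of $Q$, and set

$$
P'=M'Q(Q^\top Q)^{-1},\qquad Q'^\top=(P')^+M'.
$$

For small $\varepsilon$, the matrix $P'=P+O(\varepsilon)$ has full column rank. Its columns lie in the range of $M'$ and hence span it. Thus $M'=P'Q'^\top$, and

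$$
\Delta P\,Q^\top=\Delta M\,\Pi,\qquad\Delta Q^\top=(P')^+\Delta M\,(I-\Pi).
$$

Both $\|\Delta P\,Q^\top\|$ and $\|P\,\Delta Q^\top\|$ are at most $(1+o(1))\|\Delta M\|$. Moreover,

$$
|\langle G_P,\Delta P\rangle|=|\langle G_PS_Q,\Delta P\,S_Q^{-1}\rangle|\le\|G_PS_Q\|_*\,\|\Delta P\,Q^\top\|,
$$

and the corresponding inequality holds for $Q$.

All weights of the modified $\theta'$ are now within $O(\varepsilon)$ of $\theta$, uniformly over competitors. Differentiability and the duality of the norms in each parameter group give

$$
\mathcal L(\theta)-\mathcal L(\theta')\le\frac{2\varepsilon}{c_0}\,\mathcal G+o(\varepsilon).
$$

For small $\varepsilon$, the right side is at most $4\varepsilon\mathcal G/c_0$. Taking the supremum over $\theta'$ completes the proof. ∎
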